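# HAUSDORFF CONVERGENCE TO THE PARETO SET DESPITE WEAKLY PARETO POINTS IN LIPSCHITZ MULTI-OBJECTIVE SIMULATION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which errors a multi-objective simulation optimization (MOSO) algorithm can drive to zero when weakly Pareto points are neither assumed away nor forgiven by the performance indicator. We assume only a known compact feasible set, Lipschitz objectives, and bounded variance. Our main contribution is an estimator whose true image converges almost surely to the Pareto set in Hausdorff distance on every such problem. The returned decisions converge to a nonrandom subset of the closure of the efficient set, and eventually none of them dominates another. Given bounds on the Lipschitz constant and the variance, the modified coverage error after $N$ replications in $q$ dimensions is $O((\log N/N)^{1/(q+2)})$. We also establish limits on what is possible. Even on convex bi-objective problems, no algorithm can always cover the entire efficient set while its image approaches the Pareto set, and no rate of Hausdorff convergence holds for all problems. Finally, on symmetric designs with equal allocation, no rule that selects points by their simulated values alone has our estimator's guarantee.

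## 1 INTRODUCTION

Consider an algorithm that seeks the global solution of the multi-objective simulation optimization (MOSO) problem

$$\text{minimize}\quad f(x)=(f_1(x),\ldots,f_d(x)):=\mathrm E[F(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^q$ is compact, $d\ge2$, and $f$ is observed only through replications of $F(x,\xi)$. The solution is the efficient set $\mathcal E$, whose image $\mathcal P=f(\mathcal E)$ is the Pareto set (see §2.1 for notation).

After $N$ replications, the algorithm returns a set $\mathcal A\subseteq\mathcal X$. This set can omit good points or include bad ones, in either the objective space or the decision space. Thus there are four errors,

$$e_1:=\operatorname{dist}(\mathcal P,f(\mathcal A)),\quad e_2:=\operatorname{dist}(f(\mathcal A),\mathcal P),\quad e_3:=\operatorname{dist}(\mathcal A,\mathcal E),\quad e_4:=\operatorname{dist}(\mathcal E,\mathcal A). \tag{2}$$

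The first is the coverage error, and $\max\{e_1,e_2\}$ is the Hausdorff distance $\mathbb H(\mathcal P,f(\mathcal A))$. We determine which of these errors a single algorithm can drive to zero together on all Lipschitz problems with bounded variance.

### 1.1 Challenges Posed by Weakly Pareto Points

Hunter and Ondes (2023) identify two challenges in assessing MOSO algorithms. Returned points may truly dominate one another (their C.1), and every indicator is random (their C.2). Among the indicators they examine, only the Hausdorff distance responds to C.1. They leave its analysis open and instead bound a *modified coverage error*, which does not penalize dominated points.

Weakly Pareto points are the main obstacle. For example, let $x=(s,v)\in[0,1]^2$ and $f(x)=(s,(1/2-s)_+)$, and observe $f_2$ with independent normal errors on a grid. The usual estimator returns all points estimated to be nondominated, including the one with the smallest estimate of $f_2$. As the common sample size grows, that point becomes uniformly distributed over the grid points with $s\ge1/2$. Sampling never removes the error $e_2$.

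Hunter and Ondes (2023, §2.2) describe two options: assume that such points do not exist, or choose an error that does not penalize them. The convergence results we know take one of these options.

The first appears in ranking and selection (Applegate et al. 2020) and in Hausdorff convergence results for archives with exact evaluations (Schütze and Hernández 2021). It is implicit in results that require strict convexity, including the consistency result of Bonnel and Collonge (2014) and the deterministic $O(\sqrt t)$ bound of Ondes and Hunter (2023) for bi-objective convex quadratics, where $t$ is the dispersion of the visited points. The second option is taken by the exclusion–inclusion gap, which is designed not to penalize dominated but weakly nondominated points; see Ondes and Hunter (2025) for bounds and rates in this line of work. Warnow (2026) gives a general treatment of dominance-based indicators.

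The first option can be severe. Assumption 3 of Hunter and Ondes (2023) makes every objective a continuous injective function of $f_1$. On a convex feasible set, these functions are strictly monotone, so either $\mathcal P$ is a single point or every feasible point is efficient. Moreover, ties arise naturally in simulation, for example when enough capacity makes an expected shortage exactly zero.

Two known ideas help with ties. For finitely many comparisons, a slowly vanishing tolerance eventually resolves them (Cover 1973; Dembo and Peres 1994). In the objective space, one can suppress weakly Pareto points by widening the dominance cone (Ikeda et al. 2001). However, on a continuum there are always comparisons that the data cannot yet resolve, and §5.2 shows that rules based only on objective values cannot control $e_1$ and $e_3$ together.

### 1.2 Summary of Contributions

We show that there is a third option. Assume that $\mathcal X$ is compact, $f$ is Lipschitz, and the variance is bounded. We construct one estimator with the following properties (Theorems 1 and 2).

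1. The errors $e_1,e_2,e_3$ converge to zero almost surely. No convexity, smoothness, or absence of ties is required.
2. The returned set converges in Hausdorff distance to a nonrandom set $\mathcal G\subseteq\operatorname{cl}\mathcal E$, which is a minimal closed set whose image contains $\mathcal P$. If $f$ is injective on $\mathcal E$, then $\mathcal G=\operatorname{cl}\mathcal E$.
3. Eventually, no returned point truly dominates another, which removes C.1.
4. Given bounds on the Lipschitz constant and the variance, the modified coverage error and the hypervolume difference are $O((\log N/N)^{1/(q+2)})$. Without such bounds, we lose a factor that may diverge arbitrarily slowly.

Regarding C.2, a different tuning makes the probability that the Hausdorff distance exceeds a fixed threshold decay at any prescribed subexponential rate. We also give explicit Hausdorff bounds for strongly convex and for convex piecewise affine objectives (Proposition 1).

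The main step prunes the *decision* space. We visit a fixed list of balls and delete each ball if the rest of the feasible set still appears to cover the Pareto set. Thus the modified coverage error, which cannot itself detect false inclusions, becomes the test that removes them.

We then prove four limitations.

- No algorithm drives both $e_2$ and $e_4$ to zero on all problems in a convex bi-objective newsvendor family. This completes the classification of the errors in (2) (Theorem 3 and Corollary 1).
- No algorithm has a Hausdorff convergence rate, or exponentially decaying Hausdorff tails, on all problems (Theorem 3 and Proposition 2).
- On symmetric designs with equal allocation, using the locations of the points is necessary (Theorem 4).
- For two objectives on a cube with $q\ge2$ and independent normal errors, our coverage rate has the optimal order among algorithms that avoid C.1 with the same confidence (Theorem 5).

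Preliminaries appear in §2. We construct $\mathcal G$ in §3, analyze the estimator in §4, and prove the limitations in §5. We conclude in §6.

## 2 PRELIMINARIES

We fix notation in §2.1 and state our assumptions in §2.2.

### 2.1 Notation and Terminology

We use any fixed norm $\|\cdot\|$ in the decision space and the $L_\infty$-norm in the objective space. For nonempty sets, $\operatorname{dist}(\mathcal A,\mathcal B):=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|$ and $\mathbb H(\mathcal A,\mathcal B):=\max\{\operatorname{dist}(\mathcal A,\mathcal B),\operatorname{dist}(\mathcal B,\mathcal A)\}$. The *dispersion* of a finite set $\mathcal X_m\subseteq\mathcal X$ is $\operatorname{dist}(\mathcal X,\mathcal X_m)$. We write $\operatorname{cl}$ for closure, $a_+:=\max\{a,0\}$, and $1_d$ for the vector of ones.

For $y,y'\in\mathbb R^d$, we write $y\leqq y'$ ($y$ weakly dominates $y'$) if $y_k\le y'_k$ for all $k$. If also $y\ne y'$, then $y$ *dominates* $y'$. We apply these terms to decisions through their true images. The efficient set $\mathcal E$ consists of the feasible points that no feasible point dominates. A point of $f(\mathcal X)$ is *weakly Pareto* if no point of $f(\mathcal X)$ is smaller in every coordinate.

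Let $\mathcal Y^+:=\{y':y\leqq y'\text{ for some }y\in\mathcal Y\}$. For compact $\mathcal A\subseteq\mathcal X$, define

$$g(\mathcal A):=\max_{x\in\mathcal X}\ \min_{x'\in\mathcal A}\ \max_{k}\ \{f_k(x')-f_k(x)\},\qquad g(\emptyset):=\infty. \tag{3}$$

We call $\mathcal A$ *complete* if $\mathcal P\subseteq f(\mathcal A)$. Given a reference point $z$, the hypervolume difference $\mathbb{HVD}(\mathcal A)$ is the volume of $\{y\in\mathcal P^+\setminus f(\mathcal A)^+:y\leqq z\}$.

### 2.2 Assumptions

**Assumption 1** The feasible set $\mathcal X\subset\mathbb R^q$ is known, nonempty, and compact.

**Assumption 2** There is $\ell<\infty$ such that $\|f(x)-f(x')\|_\infty\le\ell\|x-x'\|$ for all $x,x'\in\mathcal X$.

**Assumption 3** There is $\sigma<\infty$ such that $\operatorname{Var}F_k(x,\xi)\le\sigma^2$ for all $x\in\mathcal X$ and all $k$.

Assumptions 1 and 2 hold throughout, while Assumption 3 is first used in §4.4. The following lemma identifies $g$ as the modified coverage error of Hunter and Ondes (2023) and collects standard facts about it.

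**Lemma 1** Let $\mathcal A,\mathcal A'\subseteq\mathcal X$ be nonempty and compact.

1. We have $g(\mathcal A)=\operatorname{dist}(\mathcal P^+,f(\mathcal A)^+)$, and $g(\mathcal A)=0$ if and only if $\mathcal A$ is complete.
2. If each $x\in\mathcal A$ has some $x'\in\mathcal A'$ with $f(x')\leqq f(x)+\varepsilon1_d$, then $g(\mathcal A')\le g(\mathcal A)+\varepsilon$. In particular, $g(\mathcal A')\le g(\mathcal A)+\ell\operatorname{dist}(\mathcal A,\mathcal A')$, and enlarging a set cannot increase $g$.
3. We have $\mathbb{HVD}(\mathcal A)\le dR^{d-1}g(\mathcal A)$, where $R:=\max_k(z_k-\min_{\mathcal X}f_k)_+$.

*Proof.* Minimizing $1_d^\top f$ over the feasible points that weakly dominate $x$ gives an efficient point that weakly dominates $x$. Hence $\mathcal P^+=f(\mathcal X)^+$. The distance from $y$ to $\{y'\}^+$ is $\max_k(y'_k-y_k)_+$, which is nonincreasing in $y$. Also, taking $x$ to minimize $f_1$ in (3) shows that $g\ge0$. These facts give the identity in Part 1. The equivalence follows because the only point of $f(\mathcal X)$ that weakly dominates a Pareto point is that point itself.

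Part 2 is immediate from (3).

For Part 3, let $\varepsilon=g(\mathcal A)$, so that $f(\mathcal A)^+\supseteq\mathcal P^++\varepsilon1_d$. By translation, the volume of $f(\mathcal A)^+$ below $z$ is at least the volume of $\mathcal P^+$ below $z-\varepsilon1_d$. The rest of $\mathcal P^+$ below $z$ lies in $d$ slabs, each of volume at most $\varepsilon R^{d-1}$. □

## 3 A MINIMAL COMPLETE SET

We first construct the set to which our estimator converges. The construction is the classical proof of Brouwer's reduction theorem (see Whyburn 1942), applied to completeness. Our observation is that it can be imitated with noisy data.

For each *level* $j=1,2,\ldots$, fix a finite cover of $\mathcal X$ by open balls of radius $2^{-j}$. List all the balls, level by level, as $B_1,B_2,\ldots$, and let $I_j$ be the last index of level $j$. The list depends on neither $f$ nor the budget. Set $\mathcal G_0:=\mathcal X$ and

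$$\mathcal G_i:=\begin{cases}\mathcal G_{i-1}\setminus B_i&\text{if }g(\mathcal G_{i-1}\setminus B_i)=0,\\ \mathcal G_{i-1}&\text{otherwise,}\end{cases}\qquad\qquad \mathcal G:=\bigcap_{i\ge0}\mathcal G_i. \tag{4}$$

In the second case, we call $B_i$ *essential*. Define the gap at level $j$ by

$$\gamma_j:=\min\{g(\mathcal G_{i-1}\setminus B_i):\ i\le I_j,\ B_i\text{ essential}\}\in(0,\infty]. \tag{5}$$

The gap is positive on every problem because it is a minimum of finitely many positive terms. It takes the place of a separation assumption.

**Lemma 2** The set $\mathcal G$ has the following properties.

1. It is compact and complete.
2. If $\mathcal A\subseteq\mathcal G_{I_j}$ is compact and $g(\mathcal A)<\gamma_j$, then $\mathbb H(\mathcal A,\mathcal G)\le2^{1-j}$.
3. No proper closed subset of $\mathcal G$ is complete. Further, $\mathcal G\subseteq\operatorname{cl}\mathcal E$ and $f(\mathcal G)=\operatorname{cl}\mathcal P$. If $f$ is injective on $\mathcal E$, then $\mathcal G=\operatorname{cl}\mathcal E$.

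*Proof.* Each $\mathcal G_i$ is compact and complete. Thus, for $y\in\mathcal P$, the sets $\mathcal G_i\cap f^{-1}(y)$ are nonempty, compact, and nested. Their intersection is nonempty, which proves Part 1.

For Part 2, the inessential balls of level $j$ are disjoint from $\mathcal G_{I_j}$. Hence the essential balls of level $j$ cover $\mathcal A$. Further, $\mathcal A$ meets each such ball $B_i$, since otherwise $\mathcal A\subseteq\mathcal G_{i-1}\setminus B_i$ and $g(\mathcal A)\ge\gamma_j$. Both statements also hold for $\mathcal G$, because $g(\mathcal G)=0$. Therefore each point of either set shares a ball of radius $2^{-j}$ with a point of the other.

For Part 3, a closed complete subset of $\mathcal G$ satisfies Part 2 for every $j$, so it equals $\mathcal G$. Every feasible preimage of a Pareto point is efficient, so $\operatorname{cl}(\mathcal G\cap\mathcal E)$ is such a subset. Hence $\mathcal G\subseteq\operatorname{cl}\mathcal E$ and $\mathcal P\subseteq f(\mathcal G)\subseteq\operatorname{cl}\mathcal P$. Since $f(\mathcal G)$ is compact, it equals $\operatorname{cl}\mathcal P$. Finally, if $f$ is injective on $\mathcal E$, then every complete set contains $\mathcal E$. □

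## 4 THE ESTIMATOR AND ITS ERROR

We define the estimator in §4.1. We bound its error in terms of dispersion and sampling error in §4.2 and §4.3, and in terms of the budget in §4.4.

### 4.1 The Estimator

The inputs are a finite set $\mathcal X_m\subseteq\mathcal X$ with dispersion at most $t$, estimates $\hat F(x)$ for $x\in\mathcal X_m$, a tolerance $\tau>0$, and a number of levels $J$. For nonempty closed $\mathcal D\subseteq\mathcal X$, let

$$S(\mathcal D):=\{x\in\mathcal X_m:\operatorname{dist}(x,\mathcal D)\le t\},\qquad \hat g(\mathcal D):=\max_{x\in\mathcal X_m}\ \min_{x'\in S(\mathcal D)}\ \max_k\ \{\hat F_k(x')-\hat F_k(x)\},$$

and let $\hat g(\emptyset):=\infty$. The estimator has three steps, none of which requires further simulation.

**Step 1 (prune).** Set $\mathcal D_0:=\mathcal X$. For $i=1,\ldots,I_J$, set $\mathcal D_i:=\mathcal D_{i-1}\setminus B_i$ if $\hat g(\mathcal D_{i-1}\setminus B_i)\le\tau$, and set $\mathcal D_i:=\mathcal D_{i-1}$ otherwise. Let $\mathcal S:=S(\mathcal D_{I_J})$.

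**Step 2 (descend).** For each $x\in\mathcal S$, let $T(x)$ minimize $1_d^\top\hat F(x')$ over those $x'\in\mathcal S$ with $\hat F(x')\leqq\hat F(x)+3\tau1_d$.

**Step 3 (thin).** Say that $x$ *beats* $x'$ if $\hat F(x)\leqq\hat F(x')+\tau1_d$. Scan $T(\mathcal S)$ in any order, keeping each point unless a point already kept beats it. Then make a second pass over the kept points, in reverse order, with the same rule. Return the set $\hat{\mathcal E}$ kept in the second pass.

Step 1 is responsible for convergence. Step 2 is a relaxed form of the efficiency test of Benson (1978) and is needed only for Part 2 of Proposition 1. Step 3 is a standard construction of a quasi-kernel (Chvátal and Lovász 1974). Kernels and their relaxations were used to represent deterministic Pareto sets by Bazgan et al. (2017).

We analyze the estimator under the condition

$$\max_{x\in\mathcal X_m}\|\hat F(x)-f(x)\|_\infty\le\delta\qquad\text{and}\qquad \ell t+2\delta\le\tau. \tag{6}$$

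### 4.2 An Upper Bound on the Modified Coverage Error

First, $\hat g$ approximates $g$ on all closed sets at once. Hence it does not matter that the sets tested in Step 1 depend on the data.

**Lemma 3** Under (6), every nonempty closed $\mathcal D\subseteq\mathcal X$ satisfies

$$\hat g(\mathcal D)\le g(\mathcal D)+\tau,\qquad g(S(\mathcal D))\le\hat g(\mathcal D)+\tau,\qquad g(\mathcal D)\le\hat g(\mathcal D)+2\tau.$$

*Proof.* Given $x\in\mathcal X_m$, choose $x'\in\mathcal D$ with $f(x')\leqq f(x)+g(\mathcal D)1_d$. A visited point $x''$ within $t$ of $x'$ belongs to $S(\mathcal D)$, and $\hat F(x'')\leqq\hat F(x)+(g(\mathcal D)+\ell t+2\delta)1_d$. This proves the first inequality.

Given $x\in\mathcal X$, choose $\tilde x\in\mathcal X_m$ within $t$ of $x$, and then $x'\in S(\mathcal D)$ with $\hat F(x')\leqq\hat F(\tilde x)+\hat g(\mathcal D)1_d$. Then $f(x')\leqq f(x)+(\hat g(\mathcal D)+2\delta+\ell t)1_d$, which proves the second. The third follows from the second and Lemma 1, since $\operatorname{dist}(S(\mathcal D),\mathcal D)\le t$. □

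**Lemma 4** Under (6), we have $g(\mathcal S)\le2\tau$ and $g(\hat{\mathcal E})\le9\tau$. No point of $\hat{\mathcal E}$ weakly dominates another, and $|\hat{\mathcal E}|\le(2+\ell\operatorname{diam}(\mathcal X)/\tau)^{d-1}$.

*Proof.* Since $\hat g(\mathcal X)\le0$, Step 1 maintains $\hat g(\mathcal D_i)\le\tau$. Lemma 3 gives $g(\mathcal S)\le2\tau$. In Step 2,

$$f(T(x))\leqq f(x)+4\tau1_d, \tag{7}$$

so $g(T(\mathcal S))\le6\tau$ by Lemma 1.

Every point beats itself. Thus each $x\in T(\mathcal S)$ is beaten by a point kept in the first pass, which is in turn beaten by some $x'\in\hat{\mathcal E}$. Then $\hat F(x')\leqq\hat F(x)+2\tau1_d$, so $f(x')\leqq f(x)+3\tau1_d$. Hence $g(\hat{\mathcal E})\le9\tau$.

Now let $x,x'\in\hat{\mathcal E}$ be distinct, with $x$ earlier in the first scan. By the first pass, $x$ does not beat $x'$. By the second pass, $x'$ does not beat $x$. Since $2\delta\le\tau$, a point beats every visited point that it weakly dominates. Therefore neither point weakly dominates the other.

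Finally, if the first $d-1$ estimated objectives of two points each differ by at most $\tau$, then one of the points beats the other. Each estimated objective ranges over an interval of length at most $\ell\operatorname{diam}(\mathcal X)+\tau$. Dividing these intervals into pieces of length at most $\tau$ gives the bound on $|\hat{\mathcal E}|$. □

### 4.3 An Upper Bound on the Hausdorff Distance

We now state the main result.

**Theorem 1** Let Assumptions 1 and 2 and condition (6) hold. Then no point of $\hat{\mathcal E}$ weakly dominates another, and

$$\operatorname{dist}(\mathcal P^+,f(\hat{\mathcal E})^+)\le9\tau,\qquad \mathbb{HVD}(\hat{\mathcal E})\le9dR^{d-1}\tau.$$

Moreover, for every $j\le J$ such that $10\tau<\gamma_j$,

$$\operatorname{dist}(\hat{\mathcal E},\mathcal E)\le\mathbb H(\hat{\mathcal E},\mathcal G)\le2^{1-j}+t,\qquad \mathbb H(\mathcal P,f(\hat{\mathcal E}))\le\ell\,(2^{1-j}+t). \tag{8}$$

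*Proof.* The first claims follow from Lemmas 1 and 4.

For (8), we show by induction that $\mathcal D_i=\mathcal G_i$ for all $i\le I_j$. Suppose that $\mathcal D_{i-1}=\mathcal G_{i-1}$, and let $\mathcal D:=\mathcal G_{i-1}\setminus B_i$. If $\mathcal D$ is empty, both procedures retain the ball. If $g(\mathcal D)=0$, then Lemma 3 gives $\hat g(\mathcal D)\le\tau$, and both delete it. Otherwise $g(\mathcal D)\ge\gamma_j>10\tau$. Then Lemma 3 gives $\hat g(\mathcal D)>8\tau$, and both retain it.

The remaining iterations may disagree with (4), but they only remove points. Hence $\hat{\mathcal E}\subseteq\mathcal S\subseteq S(\mathcal G_{I_j})$. Replace each point of $\hat{\mathcal E}$ by a nearest point of $\mathcal G_{I_j}$, and call the resulting set $\mathcal A$. Then $\mathbb H(\hat{\mathcal E},\mathcal A)\le t$, and Lemmas 1 and 4 give

$$g(\mathcal A)\le9\tau+\ell t\le10\tau<\gamma_j.$$

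By Lemma 2, $\mathbb H(\mathcal A,\mathcal G)\le2^{1-j}$, so $\mathbb H(\hat{\mathcal E},\mathcal G)\le2^{1-j}+t$. The other inequalities follow from $\mathcal G\subseteq\operatorname{cl}\mathcal E$, $f(\mathcal G)=\operatorname{cl}\mathcal P$, and Assumption 2. □

The estimated image $\hat F(\hat{\mathcal E})$ satisfies the same Hausdorff bound with an additional $\delta$. In general, the gaps $\gamma_j$ may decrease very quickly, and Theorem 3 shows that slow convergence is unavoidable. On structured problems, the same estimator has explicit bounds.

**Proposition 1** Let the hypotheses of Theorem 1 hold.

1. If $\mathcal X$ is convex, the norm is Euclidean, and every $f_k$ is $\mu$-strongly convex, then $\mathbb H(\mathcal E,\hat{\mathcal E})\le\sqrt{18\tau/\mu}$.
2. If $\mathcal X$ is a polytope and every $f_k$ is a maximum of finitely many affine functions, then $\mathbb H(\mathcal P,f(\hat{\mathcal E}))+\operatorname{dist}(\hat{\mathcal E},\mathcal E)\le C\tau$, where $C$ depends only on the problem.

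*Proof.* For Part 1 and a probability vector $w$, let $x_w$ be the unique minimizer of $w^\top f$ on $\mathcal X$. It is efficient, and

$$w^\top f(x)-w^\top f(x_w)\ge(\mu/2)\|x-x_w\|^2\quad\text{for all }x\in\mathcal X. \tag{9}$$

Let $x\in\hat{\mathcal E}$. No feasible point improves on $x$ by more than $9\tau$ in every objective, since otherwise $g(\hat{\mathcal E})\le9\tau$ would give a point of $\hat{\mathcal E}$ that dominates $x$. Thus $\max_{x'}\min_w w^\top(f(x)-f(x'))\le9\tau$. By the minimax theorem, the left side of (9) is at most $9\tau$ for some $w$.

The same minimax argument shows that every efficient point equals some $x_w$. Since $g(\hat{\mathcal E})\le9\tau$, for each $w$ there is $x\in\hat{\mathcal E}$ that makes the left side of (9) at most $9\tau$. This proves Part 1.

For Part 2, let $V(y):=\min\{1_d^\top f(x):x\in\mathcal X,\ f(x)\leqq y\}$ for $y\in\mathcal P^+$. This is the value function of a linear program. It is nonincreasing, piecewise affine, and $\kappa$-Lipschitz for some $\kappa$.

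The function $\beta(x):=1_d^\top f(x)-V(f(x))$ is continuous, nonnegative, and piecewise affine, and its zero set is $\mathcal E$. Divide $\mathcal X$ into finitely many polytopes on which $\beta$ is affine. The error bound of Hoffman (1952) applies on those that contain a zero, and $\beta$ is bounded away from zero on the others. Hence $\operatorname{dist}(x,\mathcal E)\le C'\beta(x)$ on $\mathcal X$ for some $C'$.

Let $x\in\mathcal S$, and let $x^*$ attain $V(f(x))$. Since $g(\mathcal S)\le2\tau$, some $x'\in\mathcal S$ satisfies $f(x')\leqq f(x^*)+2\tau1_d$. This point is eligible in the definition of $T(x)$, so $1_d^\top f(T(x))\le V(f(x))+3d\tau$. By (7), $V(f(T(x)))\ge V(f(x))-4\kappa\tau$. Therefore $\beta(T(x))\le(3d+4\kappa)\tau$, which bounds $e_3$ and hence $e_2$.

Finally, given $y\in\mathcal P$, choose $x\in\hat{\mathcal E}$ with $f(x)\leqq y+9\tau1_d$. Then $1_d^\top f(x)\ge V(y+9\tau1_d)\ge1_d^\top y-9\kappa\tau$. The nonnegative vector $y+9\tau1_d-f(x)$ therefore has coordinate sum at most $9(d+\kappa)\tau$, which gives $e_1\le9(d+\kappa)\tau$. □

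### 4.4 Upper Bounds in Terms of the Simulation Budget

Given a budget $N$, a confidence parameter $u\ge\log(dN)$, and a multiplier $K>0$, set

$$t:=(u/N)^{1/(q+2)},\qquad\tau:=Kt,\qquad J:=\lceil\log_2(1/t)\rceil.$$

Let $\mathcal X_m$ be a maximal subset of $\mathcal X$ whose pairwise distances exceed $t$, and let $m$ be its size. Its dispersion is at most $t$. At each point, obtain $b:=\lceil16u\rceil$ batches of $n:=\lfloor N/(mb)\rfloor$ replications. Let $\hat F_k(x)$ be the median of the batch means (see Lugosi and Mendelson 2019). Replications at one point are iid, while different points may share random numbers. Define

$$C_{\mathcal X}:=(1+2\operatorname{diam}(\mathcal X))^q,\qquad K_0:=\ell+24\sigma\sqrt{C_{\mathcal X}}.$$

**Theorem 2** Let Assumptions 1–3 hold. If $t^2\le1/(17C_{\mathcal X})$ and $K\ge K_0$, then the conclusions of Theorem 1 hold with probability at least $1-e^{-u}$.

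Further, let $\hat{\mathcal E}_N$ be the estimator with parameters $u_N$ and $K_N$, where $\log(dN)\le u_N=o(N)$, $K_Nt_N\to0$, and $K_N\ge K_0$ for all large $N$.

1. For every $a>0$ and all large $N$,
$$\mathbb P\big\{\mathbb H(\mathcal P,f(\hat{\mathcal E}_N))+\mathbb H(\mathcal G,\hat{\mathcal E}_N)>a\big\}\le e^{-u_N}.$$
2. If $u_N=2\log(dN)$, then almost surely $\mathbb H(\mathcal G,\hat{\mathcal E}_N)$ and $e_1,e_2,e_3$ converge to zero. Also, almost surely for all large $N$, no returned point dominates another and
$$\operatorname{dist}(\mathcal P^+,f(\hat{\mathcal E}_N)^+)\le9K_N\big(2\log(dN)/N\big)^{1/(q+2)}.$$

*Proof.* Comparing volumes of balls gives $m\le C_{\mathcal X}t^{-q}$. Since $b\le17u$, we have $N/(mb)\ge1/(17C_{\mathcal X}t^2)\ge1$. Hence $m\le N$ and $n\ge1/(34C_{\mathcal X}t^2)$.

Let $\delta:=2\sigma/\sqrt n\le12\sigma\sqrt{C_{\mathcal X}}\,t$, so that $\ell t+2\delta\le\tau$. By Chebyshev's inequality, a batch mean errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, a median does so with probability at most $e^{-b/8}\le e^{-2u}$. Thus (6) fails with probability at most $mde^{-2u}\le e^{-u}$.

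For each fixed $j$, we have $j\le J_N$ and $10K_Nt_N<\gamma_j$ for all large $N$. Part 1 follows from (8) by taking $j$ large. Part 2 follows in the same way from the Borel–Cantelli lemma, since $\sum_N(dN)^{-2}<\infty$. □

Any choice with $K_N\to\infty$ and $K_Nt_N\to0$ works on every problem, so convergence requires no knowledge of $\ell$ or $\sigma$. If $\mathcal X$ is finite, then under Part 2 the estimator eventually returns exactly one efficient point for each Pareto point, whatever ties are present.

## 5 LIMITS ON WHAT ALGORITHMS CAN ACHIEVE

In this section, an algorithm is any measurable procedure, possibly adaptive and randomized, that returns a nonempty compact set $\mathcal A_N\subseteq\mathcal X$ after at most $N$ replications. Every example satisfies Assumptions 1–3.

We use the following form of the Baire category theorem. Topological obstructions to consistency are familiar in statistics; see Le Cam and Schwartz (1960) and Dembo and Peres (1994).

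**Lemma 5** Let $p_1,p_2,\ldots$ be continuous real functions on a nonempty complete metric space $\Theta$, and let $\alpha\in\mathbb R$. If the set $\{\theta:p_N(\theta)\le\alpha\text{ for all large }N\}$ contains a dense $G_\delta$ set, then it contains a nonempty open set.

*Proof.* The set is the union over $n$ of the closed sets $\bigcap_{N\ge n}\{p_N\le\alpha\}$. By Baire's theorem, countably many nowhere dense sets cannot cover a dense $G_\delta$ set. □

### 5.1 Covering the Efficient Set, and Rates of Convergence

Let $x=(s,v)\in[0,1]^2$, and consider

$$F(x,\xi)=\big(s,\ (\xi+(1-\xi)v-s)_+\big). \tag{10}$$

This is a newsvendor problem in which $s$ is the stock, $\xi$ is the base demand, and $v$ is the fraction of the remaining market attracted by a promotion. The objectives are the stock and the expected shortage, and both are convex.

Let $\Theta$ be the set of probability mass functions for $\xi$ on $\{1-2^{-i}:i\ge1\}$. It is complete under the $L_1$ metric. We allow the algorithm to know $F$ and to observe $\xi_1,\ldots,\xi_N$ directly. This covers every sampling scheme with $N$ replications, including those that use common random numbers.

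**Theorem 3** Consider any algorithm for the problems (10).

1. There is $\theta\in\Theta$ for which $e_2+e_4$ does not converge to zero in probability.
2. For every positive sequence $a_N\to0$, there is $\theta\in\Theta$ such that
$$\limsup_{N\to\infty}\ \mathbb P_\theta\{\mathbb H(\mathcal P,f(\mathcal A_N))>a_N\}\ge1/2.$$

*Proof.* The distributions with infinite support form a dense $G_\delta$ set, and those with finite support form a dense set. The probability of any event determined by $\mathcal A_N$ is $N$-Lipschitz in $\theta$, and hence continuous.

Suppose that $\theta$ has infinite support. Then $f_2(s,v)>0$ whenever $s<1$, while $f(1,v)=(1,0)$. Therefore the decision $(1,1)$ is efficient, and $(1,0)\in\mathcal P$.

Suppose instead that $\theta$ has a largest atom $\bar\xi<1$. Every point with $s>\bar\xi$ is dominated by $(\bar\xi,0)$. Every point with $s\le\bar\xi$ and $v>0$ is dominated by $(s,0)$. Since $f_2(\cdot,0)$ is strictly decreasing on $[0,\bar\xi]$, we obtain $\mathcal E=[0,\bar\xi]\times\{0\}$. Let $\mathcal R:=[0,1]\times[1/2,1]$. Then $f(\mathcal R)$ and $\mathcal P$ are disjoint compact sets, so they are a positive distance apart.

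For Part 1, suppose that $e_2+e_4\to0$ in probability for every $\theta$. Let $p_N(\theta):=\mathbb P_\theta\{\mathcal A_N\cap\mathcal R=\emptyset\}$. Under infinite support, $e_4\to0$ forces $p_N\to0$. Under finite support, $e_2\to0$ forces $p_N\to1$. Since every nonempty open set contains a finitely supported $\theta$, this contradicts Lemma 5 with $\alpha=1/2$.

For Part 2, suppose that the limit superior is less than $1/2$ for every $\theta$. Let $p_N(\theta)$ be the probability that every point of $\mathcal A_N$ has $s<1-a_N$. Under infinite support, this event implies $\mathbb H(\mathcal P,f(\mathcal A_N))>a_N$, so eventually $p_N<1/2$. Under finite support, the event is implied by $\mathbb H(\mathcal P,f(\mathcal A_N))\le a_N$ once $2a_N<1-\bar\xi$, so eventually $p_N>1/2$. This again contradicts Lemma 5. □

**Corollary 1** Let $\mathcal X=[0,1]^q$ with $q\ge2$, and let $d\ge2$. Consider any collection of the errors in (2). One algorithm can drive the whole collection to zero in probability on all problems satisfying Assumptions 2 and 3 if and only if the collection is contained in $\{e_1,e_2,e_3\}$ or in $\{e_1,e_4\}$.

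*Proof.* Theorem 2 handles the first collection, and returning an increasingly fine grid handles the second. Any other collection contains $e_4$ and one of $e_2,e_3$. Since $e_2\le\ell e_3$, Theorem 3 excludes it. The proof of that theorem is unchanged if we add inactive variables and repeat an objective. □

This obstruction is absent for one objective. In that case, under (6) with $t,\tau\to0$, the visited points whose estimates are within $\tau$ of the smallest estimate converge in Hausdorff distance to the entire set of minimizers.

Next, we show that the restriction $u_N=o(N)$ in Theorem 2 cannot be removed.

**Proposition 2** On $[0,1]^2$, let $F(x,\xi)=(s,(1/2-s)_+-s\xi)$, where $\xi$ is normal with mean $\eta\in[0,1]$ and variance one. If an algorithm satisfies $\mathbb H(\mathcal P,f(\mathcal A_N))\to0$ in probability for every $\eta>0$, then

$$N^{-1}\log\mathbb P_0\{\mathbb H(\mathcal P,f(\mathcal A_N))>1/4\}\to0.$$

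*Proof.* Let $W_N$ be the event that $\mathcal A_N$ contains a point with $s>3/4$. When $\eta=0$, this event implies that the Hausdorff distance exceeds $1/4$. When $\eta>0$, we have $(1,-\eta)\in\mathcal P$, so $\mathbb P_\eta(W_N)\to1$. The relative entropy between the two laws of $\xi_1,\ldots,\xi_N$ is $N\eta^2/2$. By the data processing inequality,

$$\mathbb P_\eta(W_N)\log\big(1/\mathbb P_0(W_N)\big)\le N\eta^2/2+\log2.$$

Divide by $N$, let $N\to\infty$, and then let $\eta\downarrow0$. □

### 5.2 Rules That Ignore the Decision Space

Let $\mathcal X=[-1,1]^2$. For each $N$, fix a design that is symmetric under $(s,v)\mapsto(s,-v)$, such as a grid. Give every point the same number of replications, with independent standard normal errors.

A *value-based rule* selects points from their simulation outputs without using their locations. Formally, permuting the outputs among the design points permutes the selected set accordingly, in distribution. The rule may be randomized and may depend on $N$. Examples include the usual nondominance filter, $\varepsilon$-dominance, widened cones, and hypervolume subset selection, provided that ties and processing order are randomized.

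**Theorem 4** In this setting, for every value-based rule there is a Lipschitz bi-objective problem on which $e_1+e_3$ does not converge to zero in probability.

*Proof.* Let $\Theta$ be the complete space of nonnegative $1$-Lipschitz functions $h$ on $[0,1]$ with $h(0)=0$, under the supremum norm. For $h\in\Theta$, let

$$f(s,v):=\big(s,\ -s_+|v|+h(s_+)v_+\big).$$

For every $h$, we have $\mathcal P=\{(-1,0)\}\cup\{(s,-s):0<s\le1\}$. Suppose that $e_1+e_3\to0$ in probability for every $h$. Let $p_N(h)$ be the probability that $\mathcal A_N$ meets $[0,1]^2$. This function is continuous because the errors are normal.

The functions that are positive on $(0,1]$ form a $G_\delta$ set. It is dense, since $(1-\eta)h(s)+\eta s$ belongs to it for $0<\eta<1$. For such a function,

$$\mathcal E=(\{-1\}\times[-1,1])\cup((0,1]\times\{-1\}).$$

This set is a positive distance from $[0,1]^2$, so $e_3\to0$ forces $p_N(h)\to0$.

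The functions that vanish on some interval $[0,s_0]$ with $s_0>0$ are also dense, since $(h-\eta)_+$ is one of them. For such a function, $e_1\to0$ forces $\mathcal A_N$ to meet the strip $\{0<s<s_0\}$ with probability tending to one. Reflecting the design points in this strip preserves the law of the outputs, and hence the law of $\mathcal A_N$. The two closed halves $v\ge0$ and $v\le0$ of the strip are therefore met with equal probability, so $\liminf_Np_N(h)\ge1/2$. This contradicts Lemma 5 with $\alpha=1/4$. □

### 5.3 A Lower Bound on the Simulation Budget

Returning all of $\mathcal X$ gives zero modified coverage error without simulation, so a lower bound must restrict the output. Requiring the algorithm to avoid C.1 is enough. The proof is a standard change-of-measure argument from the bandit literature.

**Theorem 5** Let $\mathcal X=[0,1]^q$ with $q\ge2$ and the $L_\infty$-norm, and let $d=2$. Suppose that every replication has an independent normal error with covariance $\sigma^2I_2$, where $\sigma>0$. Let $0<\varepsilon\le1/128$. Suppose that on every $2$-Lipschitz problem, with probability at least $1-e^{-u}$, no point of $\mathcal A_N$ dominates another and $g(\mathcal A_N)\le\varepsilon$. Then

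$$N\ge2\sigma^2(u-\log4)(128\varepsilon)^{-(q+2)}.$$

*Proof.* Let $M:=\lfloor1/(64\varepsilon)\rfloor\ge2$ and $h:=1/(2M)$, so that $\varepsilon\le h/32$. Divide $\mathcal X$ into $M^q$ cubes of side $2h$, indexed by their centers $c$. Let $\psi_c(x):=(h-\|x-c\|)_+$, and call $\{x:\|x-c\|\le h/16\}$ the *core* of cube $c$. The cubes with the same value of $c_1$ form a *slab*. Choose one reference cube in each slab.

Consider the $2$-Lipschitz objectives $f(x)=(x_1-\psi(x),\,-x_1-\psi(x))$. In problem $0$, the function $\psi$ is the sum of $\psi_c/2$ over the reference cubes. For each other cube $c$, problem $c$ adds $\psi_c$ to this sum.

Fix one of these problems and a slab. Let $c^*$ be the center in that slab with the largest value of $\psi$. Then $\psi(c^*)\in\{h/2,h\}$, and $\psi\le\psi(c^*)-h/2$ on the other cubes of the slab.

A successful output contains a point $x$ with $f(x)\leqq f(c^*)+\varepsilon1_2$, that is,

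$$\psi(x)\ge\psi(c^*)-\varepsilon+|x_1-c_1^*|.$$

Since $\psi\le h$, this point lies in the same slab. It must then lie in cube $c^*$, within $2\varepsilon$ of the center, and hence in the core. Every point $x'$ in another core of the slab satisfies $f(c^*)+(h/2-h/16)1_2\leqq f(x')$, so $x$ dominates it. Thus a successful output meets the core of $c^*$ and no other core in the slab.

For a nonreference cube $c$, let $W_c$ be the event that $\mathcal A_N$ meets its core. We have shown that $\mathbb P_0(W_c)\le e^{-u}$ and $\mathbb P_c(W_c)\ge1-e^{-u}$.

Let $N_c$ count the replications in the interior of cube $c$. By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_c$ is at most $\mathrm E_0[N_c]h^2/\sigma^2$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) then gives

$$2e^{-u}\ge\mathbb P_0(W_c)+1-\mathbb P_c(W_c)\ge\tfrac12\exp\big(-\mathrm E_0[N_c]h^2/\sigma^2\big).$$

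Hence $\mathrm E_0[N_c]\ge4M^2\sigma^2(u-\log4)$. We may assume that $u>\log4$. Sum over the $M^q-M\ge M^q/2$ nonreference cubes, and use $M\ge1/(128\varepsilon)$. □

Thus, in this setting, the order $(u/N)^{1/(q+2)}$ in Theorem 2 is optimal. The additional guarantee of Hausdorff convergence costs at most a constant factor in the budget.

## 6 CONCLUDING REMARKS

Weakly Pareto points need not be assumed away or exempted from the error. For Lipschitz objectives with bounded variance on a compact set, one estimator converges to the Pareto set in Hausdorff distance, returns asymptotically efficient decisions, and eventually returns no decision that dominates another. What must be given up in general is the recovery of *all* efficient decisions, together with any Hausdorff rate that holds on every problem.

Our analysis assumes known constraints and counts only simulation effort. Step 1 also requires distances to sets formed by removing balls from $\mathcal X$. These are polyhedral computations when $\mathcal X$ is a polytope under the $L_\infty$-norm, but they may be expensive. Efficient implementation, adaptive sampling, and stochastic constraints remain for future work.
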